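# Exact Rates of Convergence for Valentine's Trick in Linear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies, in function space, the algorithm of Pironneau and Polak which removes control bounds by the substitution $u=\cos v$. Its authors expected linear convergence. Suppose that the dynamics are linear, the cost is convex with a positive quadratic control term, and the terminal constraints are convex and regular. If the iterates converge to a solution with transversal junctions, then the cost error is of exact order $i^{-3}$.

For convex linear-quadratic problems without terminal constraints, and a small fixed step, the controls always converge in norm. Without a control term, the exact order is $i^{-2}$ for bang-bang solutions with simple switchings. For single input, time-invariant problems with analytic data and relative degree $q$, the error is $O(i^{-1-1/(2q)}\log i)$, with no assumption on the solution. It is of exact order $i^{-1-1/(2q)}$ when the solution joins a singular arc, with or without chattering, and a nonsaturation condition holds. For Fuller's problem this order is $i^{-5/4}$.

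## 1. Introduction.

The analysis of Valentine's trick in [12] leaves two questions open. The first is whether the computed controls converge, since the theorems of [12] concern accumulation points, which need not exist. The second is the rate. Heuristic reasoning led the authors to expect a linear rate on a class of problems with linear dynamics and convex costs.

We show that this class is very small. For data continuous in time and convergent multipliers, a linear rate forces each control bound to be active either almost always or almost never (Section 3). For costs with a positive quadratic control term, Section 4 finds the true local rate, with terminal constraints and the original step size rule.

Sections 5 and 6 treat the harder case in which the control term may be absent. There we exclude terminal constraints and use a small fixed step. The optimal control can now have singular arcs and infinitely many switchings. Our main result, Theorem (6.7), gives a rate of convergence in norm for every single input, time-invariant, linear-quadratic problem without a control term, with analytic data and finite relative degree. It also shows that the exponent is exact at unsaturated singular junctions. The necessary information about the optimal control is proved in Theorem (6.5), and is not assumed.

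The rate results for gradient projection in [7], [14] rest on growth conditions or on bang-bang structure. Closest to our upper bounds is [13], which treats an implicit Bregman iteration under assumed source and active set conditions. We know of no earlier exact rate for a gradient method at a chattering solution. Critical points of substituted problems in finite dimensions are studied in [6], [11], and the singularities of squared slacks at state constraint junctions in [15].

Several of our tools are borrowed. The relation between substitutions and mirror descent appears in [1], and entropy estimates in function space in [5], [8]. Our Cauchy sequence argument follows the one for Landweber's iteration in [9]. The dual variable of Section 5 is in the spirit of [10]. Appendix A adapts the energy method for compactly supported solutions [2]. For earlier analyses of chattering, see [3], [16].

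## 2. The Algorithm and an Entropy Estimate.

Let $L_2=L_2^s[0,T]$, with norm $\|\cdot\|$, and let $U=\{u \mid |u^k(t)|\le1,\ k=1,\dots,s\}$. We regard a control as a scalar function on $s$ copies of $[0,T]$. Products, integrals and measures are understood accordingly.

We write $a\lesssim b$ when $a\le Cb$, with $C$ independent of the iteration index and of any other running variable. We write $a\asymp b$ when also $b\lesssim a$. Consider the problem

2.1. $$\min\{f^0(u)\mid f^j(u)\le0,\ j=1,\dots,m;\ u\in U\}.$$

**2.2. Assumptions:**

(i) Each $f^j$ is convex and has a Lipschitz gradient on $L_2$, and $\nabla f^j(U)$ is bounded in $L_\infty$.

(ii) The function $v_0$ takes its values in a compact subset of $(0,\pi)$, and $\cos v_0$ is feasible. □

**2.3. Algorithm** ($\beta\in(0,1)$ and $\bar\lambda\in(0,1]$ are parameters).

Step 0: Set $i=0$.

Step 1: Set $u_i=\cos v_i$ and find a maximizer $\mu_i$ in
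$$\phi_i=\max\Big\{\sum_{j=1}^m\mu^jf^j(u_i)-\tfrac12\Big\|\sin v_i\sum_{j=0}^m\mu^j\nabla f^j(u_i)\Big\|^2\ \Big|\ \mu\ge0,\ \sum_{j=0}^m\mu^j=1\Big\}.$$
Set $g_i=\sum_{j=0}^m\mu_i^j\nabla f^j(u_i)$.

Step 2: Let $\lambda_i$ be the largest $\lambda\in\{\bar\lambda,\bar\lambda\beta,\bar\lambda\beta^2,\dots\}$ such that $\lambda\|g_i\|_\infty\le\frac12$ and $u^+=\cos(v_i+\lambda g_i\sin v_i)$ satisfies
$$\max\{f^0(u^+)-f^0(u_i);\ f^j(u^+),\ j=1,\dots,m\}\le\tfrac12\lambda\phi_i .$$

Step 3: Set $v_{i+1}=v_i+\lambda_ig_i\sin v_i$, increase $i$ by one, and go to Step 1. □

For $\bar\lambda=1$, this is algorithm (5.9) of [12], with the decrease test (4.35) of that paper, for a fixed initial state and two-sided bounds. An optimal control $\hat u$ exists by weak compactness. We put
$$\delta_i=u_i-\hat u,\qquad e_i=f^0(u_i)-f^0(\hat u).$$

**2.4. Lemma:** The steps $\lambda_i$ are bounded away from zero, and
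$$|\phi_i|=\sum_{j\ge1}\mu_i^j|f^j(u_i)|+\tfrac12\|g_i\sin v_i\|^2\lesssim e_i-e_{i+1}.$$
The constants do not depend on $v_0$.

*Proof:* Let $F^j(v)=f^j(\cos v)$ and $h=g_i\sin v_i$. The optimality conditions for $\mu_i$ show that $\langle\nabla F^0(v_i),h\rangle$ and $F^j(v_i)+\langle\nabla F^j(v_i),h\rangle$, $j\ge1$, are all at most $\phi_i-\frac12\|h\|^2$ (Lemma (3.8) of [12]). By (2.2)(i),
$$F^j(v_i+\lambda h)\le F^j(v_i)+\lambda\langle\nabla F^j(v_i),h\rangle+C\lambda^2\|h\|^2 .$$
Hence every $\lambda$ below a fixed positive number passes both tests in Step 2. The second test then gives the estimate. □

We shall work with the variable $y=\log\cot(v/2)$, for which $\cos v=\tanh y$. For $|a|\le1$, set $a_\pm=1\pm a$ and $u_\pm=1\pm\tanh y$, and define the relative entropy

2.5. $$K(a,y)=\tfrac12\sum_\pm\Big(a_\pm\log\frac{a_\pm}{u_\pm}-a_\pm+u_\pm\Big)=\log\cosh y-ay+\tfrac12\sum_\pm a_\pm\log a_\pm .$$

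It is convex in $y$, with derivative $\tanh y-a$, and $K(a,y)\ge\frac12(a-\tanh y)^2$. We put $D_i=\int K(\hat u,y_i)$, so that $\|\delta_i\|^2\le2D_i$.

**2.6. Lemma:** Let $v\in(0,\pi)$, $u=\cos v$, $|\varepsilon|\le\frac12$ and $v^+=v+\varepsilon\sin v$. Then $v^+\in(0,\pi)$ and
$$y^+=y-\varepsilon+\varepsilon^2\Theta(v,\varepsilon),$$
where $\Theta$ is smooth on $[0,\pi]\times[-\frac12,\frac12]$ and $|\Theta|\le1$. Moreover,

2.7. $$K(a,y^+)\le K(a,y)-\varepsilon(u-a)+\varepsilon^2|u-a|+6\varepsilon^2\sin^2v .$$

*Proof:* The first claim follows from $\sin v\le\min\{v,\pi-v\}$. The function $k(v,\theta)=\sin(v+\theta\sin v)/\sin v$ extends smoothly to the closed rectangle, and $|k-1|\le|\theta|$. Since $y^+-y=-\int_0^\varepsilon d\theta/k(v,\theta)$, the formula for $y^+$ follows.

In particular, $|y^+-y|\le\frac32|\varepsilon|\le\frac34$. Between $y$ and $y^+$ the second derivative of $K(a,\cdot)$ is therefore at most $e^{3/2}\sin^2v$. Taylor's formula gives (2.7). □

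## 3. An Obstruction to Linear Convergence.

Our first theorem uses only the form of Step 3.

**3.1. Theorem:** Let $v_0(t)\in(0,\pi)^s$, $u_i=\cos v_i$ and
$$v_{i+1}=v_i+\lambda_iG_i(t,u_i)\sin v_i,\qquad 0<\lambda_i\le1,\qquad \lambda_i\|G_i(\cdot,u_i)\|_\infty\le\tfrac12 .$$
Suppose that $G_i\to G$ uniformly on $[0,T]\times[-1,1]^s$, that $G$ is continuous, and that each $G(t,\cdot)$ is the gradient of a convex function on $\mathbb R^s$. If $\|u_i-\hat u\|\lesssim\theta^i$ for some control $\hat u$ and some $\theta\in(0,1)$, then each of the sets $\{\hat u^k=1\}$, $\{\hat u^k=-1\}$ has measure $0$ or $T$.

*Proof:* Since $\sum\theta^{-i}\|u_i-\hat u\|^2<\infty$, we have $|u_i(t)-\hat u(t)|=O(\theta^{i/2})$ for almost every $t$. If $\hat u^k(t)=1$ at such a $t$, then $v_i^k(t)=O(\theta^{i/4})$. On the other hand,
$$v_i^k(t)\ge v_0^k(t)\exp\Big(-2\sum_{l<i}\lambda_l\max\{0,-G_l^k(t,u_l(t))\}\Big).$$
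Hence $\sum\lambda_l=\infty$ and $G^k(t,\hat u(t))\le-c$, where $c=\frac18\log(1/\theta)$. Similarly, $G^k(t,\hat u(t))\ge c$ where $\hat u^k(t)=-1$.

Suppose now that some bound is active on a set of positive measure, so that $\sum\lambda_l=\infty$. Where $|\hat u^k(t)|<1$, the sequence $y_i^k(t)$ converges, and Lemma (2.6) forces $G^k(t,\hat u(t))=0$. Thus, for almost every $t$, $\hat u(t)$ minimizes the given convex function over the cube.

A differentiable convex function has the same gradient at all its minimizers over a convex set. Call this gradient $\Gamma(t)$; by compactness, $\Gamma$ is continuous. Almost everywhere, $\Gamma^k\le-c$ on $\{\hat u^k=1\}$ and $\Gamma^k\ge0$ on its complement. Since $[0,T]$ is connected, one of these two sets is null. The lower bound is treated in the same way. □

**3.2. Remark:** Consider the problem of [12], with initial and terminal constraints and two-sided bounds. Let the dynamics be linear, the cost integrand convex in $u$, and the data and their derivatives continuous in $t$. If the initial states, the controls and the multipliers converge, then the states and costates converge uniformly. Theorem (3.1) then applies, with $G_i$ the negative $u$-gradient of the Hamiltonian. □

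## 4. Problems with a Quadratic Control Cost.

**4.1. Assumptions:**

(i) $f^0(u)=\frac R2\|u\|^2+\tilde f^0(u)$ with $R>0$, and $f^j=\tilde f^j$ for $j\ge1$. Each $\tilde f^j$ is convex, and $\nabla\tilde f^j$ is Lipschitz from $L_2$ into $L_\infty$.

(ii) The gradients $\nabla f^j(\hat u)$ of the active constraints are linearly independent on $\{|\hat u|<1\}$. □

Assumption (i) holds for linear dynamics with bounded coefficients, when the $\tilde f^j$ are integral or terminal convex functions of the state with Lipschitz gradients.

By (ii), there are Kuhn-Tucker multipliers $\pi^j\ge0$, with $\pi^jf^j(\hat u)=0$, such that $\sigma=\nabla f^0(\hat u)+\sum\pi^j\nabla f^j(\hat u)$ satisfies $\sigma(u-\hat u)\ge0$ pointwise for all $u\in U$. Put
$$\xi=\hat u-\sigma/R,\qquad \zeta=\big||\xi|-1\big| .$$
Then $\hat u$ is $\xi$ truncated to $[-1,1]$. We have $\zeta=1-|\hat u|$ where $|\hat u|<1$, and $\zeta=|\sigma|/R$ elsewhere.

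**4.2. Theorem:** Suppose that (2.2) and (4.1) hold and that $u_i\to\hat u$ in $L_2$. The latter is automatic when $D_0$ is small enough.

(i) If $\operatorname{meas}\{\zeta\le\varepsilon\}\asymp\varepsilon^\kappa$ as $\varepsilon\to0$, with $\kappa>0$, then $e_i\asymp\|\delta_i\|^2\asymp i^{-2-\kappa}$.

(ii) If $\zeta$ is bounded away from zero, then $e_i$ tends to zero at least geometrically.

In particular, suppose that $\xi$ is $C^1$, meets the bounds, and has a nonzero derivative whenever it does so. Then $\kappa=1$ and $e_i\asymp i^{-3}$.

*Proof:* Convexity of the Lagrangian and feasibility of $u_i$ give

4.3. $$e_i\ge\langle\sigma,\delta_i\rangle+\tfrac R2\|\delta_i\|^2 .$$

*(a) The multipliers.* Suppose that $\|\delta_i\|$ is small. For an inactive constraint, Lemma (2.4) gives $\mu_i^j\lesssim e_i$. We also have $\|g_i\sin v_i\|^2\lesssim e_i$ and $\|\sigma\sin v_i\|^2\le2\int\sigma^2|\delta_i|\lesssim e_i$. Hence
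$$\Big\|\sin v_i\sum_{j\ \rm active}(\mu_i^j-\mu_i^0\pi^j)\nabla f^j(\hat u)\Big\|\lesssim\sqrt{e_i}.$$
By (4.1)(ii), the Gram matrix of these gradients with weight $1-u_i^2$ is uniformly positive definite. Thus $|\mu_i^j-\mu_i^0\pi^j|\lesssim\sqrt{e_i}$ for all $j\ge1$. It follows that $\mu_i^0$ is bounded away from zero and that

4.4. $$g_i=G_i+\eta_i,\qquad G_i=\mu_i^0(\sigma+R\delta_i)=\mu_i^0R(u_i-\xi),\qquad\|\eta_i\|_\infty\lesssim\sqrt{e_i}.$$

*(b) Decrease of the entropy.* By convexity and (4.3),
$$\langle g_i,\delta_i\rangle+|\phi_i|\ge\mu_i^0\big(e_i+\tfrac R2\|\delta_i\|^2\big)\ge\max\{\mu_i^0e_i,\langle G_i,\delta_i\rangle\}.$$
Separating the cases $|\eta_i|\le\frac12|G_i|$ and $|\eta_i|>\frac12|G_i|$, we find that $\lambda_ig_i^2\le\frac34|G_i|+9\eta_i^2$. Since $G_i\delta_i\ge0$, inequality (2.7) yields
$$D_{i+1}-D_i\le-\lambda_i\big(\tfrac14\mu_i^0-C\|\delta_i\|\big)e_i+C|\phi_i| .$$
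By Lemma (2.4), there are $M,c>0$ such that $W_i=D_i+Me_i$ satisfies

4.5. $$W_{i+1}\le W_i-ce_i$$

whenever $\|\delta_i\|$ is small. If $D_0$ is small, then so is $W_0$. Since $\|\delta_i\|^2\le2W_i$, (4.5) then holds for all $i$ by induction, and $u_i\to\hat u$. In every case under consideration, (4.5) holds for all large $i$, and $\sum e_i<\infty$.

*(c) An error bound.* Let $\Lambda_i=1+\sum_{l<i}\sqrt{e_l}$ and $\hat y=\operatorname{artanh}\hat u\in[-\infty,\infty]$. Let $l$ be large. Where $y_l>\hat y$, we have $G_l\ge0$ and so $y_{l+1}-y_l\lesssim\sqrt{e_l}$. Elsewhere $y_{l+1}\le\hat y+1$. Hence $y_i\le\max\{\hat y,0\}+C\Lambda_i$. Together with the symmetric bound, this gives
$$1\pm u_i\ge e^{-C\Lambda_i}(1\pm\hat u).$$

If $0\le a\le e^{C\Lambda}b$ and $\Lambda\ge1$, then $a\log(a/b)-a+b\lesssim\Lambda(a-b)^2/(a+b)$, as one sees by separating $a\le2b$ from $a>2b$. Therefore
$$K(\hat u,y_i)\lesssim\Lambda_i\,\frac{\delta_i^2}{1-|\hat u|+|\delta_i|}.$$
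The fraction is at most $(\delta_i^2+\sigma\delta_i/R)/\varepsilon$ where $\zeta>\varepsilon$. It is at most $\delta_i^2/\varepsilon+\varepsilon$ everywhere. Thus, for all $\varepsilon>0$,

4.6. $$D_i\lesssim\Lambda_i\big(e_i/\varepsilon+\varepsilon\operatorname{meas}\{\zeta\le\varepsilon\}\big).$$

*(d) The upper bounds.* In case (ii), take $\kappa=1$ in what follows. Minimizing over $\varepsilon$ gives $W_i\lesssim\Lambda_ie_i^{(1+\kappa)/(2+\kappa)}$. By (4.5), for large $l\le i$,
$$W_{l+1}^{-1/(1+\kappa)}-W_l^{-1/(1+\kappa)}\gtrsim\Lambda_i^{-(2+\kappa)/(1+\kappa)},$$
unless $W_{l+1}=0$, in which case the upper bounds are trivial. Hence $W_i\lesssim\Lambda_i^{2+\kappa}i^{-1-\kappa}$. Since $ie_{2i}\lesssim W_i$, we obtain
$$e_i\lesssim(\Lambda_i/i)^{2+\kappa}.$$

We know that $\Lambda_i\lesssim i^{1/2}$. If $\Lambda_i\lesssim i^\theta$ with $0\le\theta\le\frac12$, the last estimate gives $\sqrt{e_i}\lesssim i^{\theta-1-\kappa/4}$. Then either $\Lambda_i$ is bounded, or $\theta$ can be lowered by $\kappa/5$. After finitely many repetitions we find that $\Lambda_i$ is bounded. This proves the upper bound in (i). In case (ii), (4.6) with a small fixed $\varepsilon$ now gives $W_i\lesssim e_i$, and (4.5) gives geometric decay.

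*(e) The lower bound.* Consider a point at which $|\xi-1|\le1/i$; the case $|\xi+1|\le1/i$ is symmetric. By (4.4), $-g_l\le C(v_l^2+1/i+\sqrt{e_l})$ for large $l$. Since $(1-x)^{-2}\le1+6x$ on $[0,\frac12]$,
$$v_{l+1}^{-2}\le(1+C/i+C\sqrt{e_l})\,v_l^{-2}+C .$$
Because $\sum\sqrt{e_l}<\infty$, it follows that $v_i^{-2}\lesssim i$. Hence $1-u_i\ge c_1/i$ for some $c_1\in(0,1)$. Consequently $|\delta_i|\ge c_1/(2i)$ on $\{\zeta\le c_1/(2i)\}$, and $e_i\gtrsim\|\delta_i\|^2\gtrsim i^{-2-\kappa}$. □

## 5. Convergence without Strong Convexity.

From now on $m=0$, and we drop (4.1). Let $\sigma=\nabla f^0(\hat u)$ be the switching function. Thus $\hat u=-\operatorname{sgn}\sigma$ where $\sigma\ne0$, and $\sigma\delta_i=|\sigma||\delta_i|$.

We take $\bar\lambda=\lambda$ small. This is the same as keeping $\bar\lambda=1$ and multiplying the cost by $\lambda$. We call the cost *quadratic* if $f^0(u)=\frac12\|Su\|^2+\langle d,u\rangle+\text{const}$, where $S$ is a bounded linear map into a Hilbert space $\mathcal H$.

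**5.1. Theorem:** Under (2.2), there is a $\lambda^*>0$ such that, for $\lambda\le\lambda^*$, we have $\lambda_i=\lambda$ for all $i$ and

5.2. $$D_{i+1}\le D_i-\tfrac12\lambda e_i .$$

Consequently $\sum e_i<\infty$ and $e_i=o(1/i)$. If the cost is quadratic, then $u_i$ converges in $L_2$ to an optimal control, whether or not the optimal control is unique.

*Proof:* Let $L$ be the Lipschitz constant of $\nabla f^0$. Require $\lambda L\le1$, and $\lambda\|\nabla f^0\|_\infty\le\frac14$ on $U$. The trial point satisfies $u^+-u_i=-\lambda g_i\sin v_i\sin v'$, where $\frac34\sin v_i\le\sin v'\le1$. Hence
$$f^0(u^+)-f^0(u_i)\le\big(-\tfrac34\lambda+\tfrac12L\lambda^2\big)\|g_i\sin v_i\|^2\le\tfrac12\lambda\phi_i,$$
and the first trial step is accepted.

Convexity and the Lipschitz condition give $\|g_i-\sigma\|^2\le2L(e_i-\langle\sigma,\delta_i\rangle)$. Also, $\sin^2v_i\le2|\delta_i|$ where $\sigma\neq0$. Therefore

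5.3. $$\int g_i^2(|\delta_i|+6\sin^2v_i)\le Ce_i,$$

with $C$ independent of $\lambda$. Since $\langle g_i,\delta_i\rangle\ge e_i$, (2.7) gives (5.2) for small $\lambda$. The sequence $e_i$ is summable and nonincreasing, so $e_i=o(1/i)$.

Now let the cost be quadratic. Then $g_i=\sigma+S^*S\delta_i$ and $e_i=\langle\sigma,\delta_i\rangle+\frac12\|S\delta_i\|^2$. Put
$$p_i=\lambda\sum_{l<i}S\delta_l,\qquad\rho_l=\lambda^2g_l^2\,\Theta(v_l,\lambda g_l),\qquad r_i=\sum_{l<i}\rho_l .$$
By Lemma (2.6),

5.4. $$y_i=y_0-i\lambda\sigma-S^*p_i+r_i,\qquad|\rho_l|\le\tfrac12\lambda|\sigma|+2\lambda^2(S^*S\delta_l)^2 .$$

Let $i>j$. In $\langle y_i-y_j,\delta_i\rangle$, the term containing $-\lambda\sigma$ dominates the contribution of $\frac12\lambda|\sigma|$. Since $e_i\le e_l$ for $l\le i$, we obtain
$$\langle y_i-y_j,\delta_i\rangle\le\lambda\sum_{l=j}^{i-1}\|S\delta_l\|\,\|S\delta_i\|+C\sum_{l=j}^{i-1}e_l\lesssim\sum_{l\ge j}e_l .$$
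By (2.5),
$$\tfrac12\|u_i-u_j\|^2\le\int K(u_i,y_j)=D_j-D_i+\langle y_i-y_j,\delta_i\rangle .$$
As $D_i$ converges, $\{u_i\}$ is a Cauchy sequence. Its limit is optimal because $e_i\to0$. □

The next lemma reduces the rate to an approximation problem. For a quadratic cost and $p\in\mathcal H$, define
$$\Phi_i(p)=\int K(\hat u,\ y_0-i\lambda\sigma+r_i+S^*p),\qquad\mathcal E_i=\inf_p\Big\{\Phi_i(p)+\frac{\|p\|^2}{i+1}\Big\}.$$

**5.5. Lemma:** Let the cost be quadratic and $\lambda\le\lambda^*$.

(i) For every $p\in\mathcal H$,
$$\|p_{i+1}\|^2-\|p_i\|^2\le2\lambda\big(\Phi_i(p)-D_i+\|p\|\sqrt{2e_i}\big)+2\lambda^2e_i .$$

(ii) $\|p_n\|^2+nD_n+n^2e_n\lesssim1+\sum_{i<n}\mathcal E_i$.

(iii) If $D_i\lesssim i^{-\alpha}$ and $\|\delta_i\|^2\gtrsim i^{-\alpha}$, with $\alpha>0$, then $e_i\asymp i^{-1-\alpha}$.

*Proof:* By (5.4) and the convexity of $K(\hat u,\cdot)$, we have $\Phi_i(p)\ge D_i+\langle S\delta_i,p_i+p\rangle$. Expanding $\|p_i+\lambda S\delta_i\|^2$ gives (i).

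Next,
$$\|p\|\sqrt{2e_i}\le\frac\lambda4(i+1)e_i+\frac{2\|p\|^2}{\lambda(i+1)},$$
while (5.2) and summation by parts give $\frac\lambda2\sum_{i<n}(i+1)e_i\le\sum_{i<n}D_i$. We sum (i), choosing $p$ separately for each $i$, and obtain
$$\|p_n\|^2+\lambda\sum_{i<n}D_i\lesssim1+\sum_{i<n}\mathcal E_i .$$
Since $D_i$ and $e_i$ are nonincreasing, (ii) follows.

The upper bound in (iii) follows from $ie_{2i}\lesssim D_i$. By convexity and (5.3),
$$D_l-D_{l+1}\le\langle\delta_l,y_l-y_{l+1}\rangle\lesssim e_l .$$
Hence $\frac12\|\delta_i\|^2\le D_{Mi}+CMie_i$ for every integer $M\ge1$. A large fixed $M$ gives the lower bound. □

## 6. An Application to Bang-Bang, Singular and Chattering Controls.

Consider the problem of minimizing, over $u\in U$,

6.1. $$f^0(u)=\tfrac12\int_0^T|Px(t)-z(t)|^2dt+\tfrac12|P_fx(T)-z_f|^2+\langle d_0,u\rangle,\qquad\dot x=Ax+Bu,$$

where $x(0)$ is given, the matrices are constant, and $z$ and $d_0$ are analytic on $[0,T]$. Throughout this section, (2.2)(ii) holds and $\lambda\le\lambda^*$.

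The cost is quadratic. With $k(t)=Pe^{At}B$,
$$S^*(p,p_f)(t)=\int_t^Tk(t'-t)^Tp(t')\,dt'+B^Te^{A^T(T-t)}P_f^Tp_f .$$
Thus $S^*$ is bounded from $\mathcal H$ into the Sobolev space $H^1$, and hence into $L_\infty$. By (5.4) and (2.5),

6.2. $$|r_i|\le\tfrac12i\lambda|\sigma|+C,\qquad\text{and}\qquad K(\hat u,y)=\log(1+e^{-2\hat uy})\ \text{ where }\sigma\ne0 .$$

**6.3. Theorem:** Suppose that some component of $\sigma$ has a zero, and that all zeros of all components are simple and lie in $(0,T)$. Then $e_i\asymp i^{-2}$ and $\|\delta_i\|^2\asymp i^{-1}$.

*Proof:* By (6.2), $\Phi_i(0)\lesssim\int e^{-i\lambda|\sigma|}\lesssim1/i$. Lemma (5.5)(ii) gives $iD_i+i^2e_i\lesssim\log i$. To remove the logarithm, we show that $p_i$ is bounded.

Let $\mathcal H_0$ consist of those $p$ for which each component of $S^*p$ vanishes at the zeros of the same component of $\sigma$. This subspace is closed and has finite codimension. For $p\in\mathcal H_0$, we have $|S^*p|\lesssim\|p\|\,|\sigma|^{1/2}$. Since $|\delta_i|\le2K(\hat u,y_i)$ where $|\hat u|=1$, the projection of $S\delta_i$ on $\mathcal H_0$ has norm
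$$\lesssim\int|\sigma|^{1/2}|\delta_i|\lesssim(e_iD_i)^{1/2}\lesssim i^{-3/2}\log i .$$
The projection of $p_i$ on $\mathcal H_0$ is therefore bounded.

It follows that if $\|p_i\|\ge M$, with $M$ large, then $|S^*p_i(t_0)|\gtrsim\|p_i\|$ at some zero $t_0$, in the corresponding component. For large $i$, (5.4) and (6.2) show that $y_i$ has constant sign and $|y_i|\gtrsim M$ on $|t-t_0|\le1/i$. On one half of this interval $\hat u$ has the opposite sign, so $D_i\gtrsim M/i$. For $M$ large enough, this gives $D_i\ge\Phi_i(0)$, and Lemma (5.5)(i) yields $\|p_{i+1}\|^2\le\|p_i\|^2+2\lambda^2e_i$. Since the increments of $p_i$ are bounded and $\sum e_i<\infty$, the sequence $p_i$ is bounded.

Summing (5.5)(i) over $n\le i<2n$, with $p=0$, now gives $nD_{2n}\lesssim1$. Finally, $y_i$ is bounded within distance $1/i$ of each zero, so $\|\delta_i\|^2\gtrsim1/i$. Lemma (5.5)(iii) completes the proof. □

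We now remove all hypotheses on the optimal control.

**6.4. Assumptions:** There is one input, $v_0$ is Lipschitz, and $k\not\equiv0$. □

The relative degree $q$ is the least positive integer such that $k_0=PA^{q-1}B\neq0$. Put $\gamma=|k_0|^2$. The map $S$ is injective, so $\hat u$ is unique. As shown in Appendix A, $\sigma\in W^{2q,\infty}$ and
$$\sigma^{(2q)}=(-1)^q\gamma(\hat u-\bar a),$$
where $\bar a$ is continuous. Thus $\bar a$ is the singular value of the control. Let
$$Z=\{t\mid\sigma(t)=\sigma'(t)=\dots=\sigma^{(2q-1)}(t)=0\}.$$
A *chattering point* is a point of $Z$ at which zeros of $\sigma$ outside $Z$ accumulate. A point $t\in Z$ is *saturated* if $|\bar a(t)|=1$.

**6.5. Theorem:** Under (6.4), the following hold.

(i) $Z$ consists of finitely many points and finitely many disjoint closed intervals, the singular arcs. On each arc, ends included, $\hat u$ agrees with an analytic function.

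(ii) The zeros of $\sigma$ outside $Z$ are isolated. As $\tau\to0$, only $O(\log(1/\tau))$ of them are at distance at least $\tau$ from $Z$.

(iii) Let $I$ be a sufficiently short one-sided neighborhood of an unsaturated chattering point, on a side from which these zeros accumulate. Then $\int_I\exp(-|\sigma|/\tau^{2q})\,dt\lesssim\tau$. □

The proof is given in Appendix A. Let $\Sigma$ be the union of the singular arcs. Off $\Sigma$, the term $-i\lambda\sigma$ in (5.4) dominates the accumulated nonlinear error $r_i$. On $\Sigma$ that term vanishes, and we need the following estimate.

**6.6. Lemma:** Let $V_i=1+\sum_{l<i}e_l(1+\|p_l\|^{1/q})$. Then $\int_\Sigma|r_i'|\lesssim V_i$.

*Proof:* The map $S^*$ is bounded into $H^q$. Let $Y=S^*p_l$ and $n=\lceil1+\|p_l\|^{1/q}\rceil$. Divide $\Sigma$ into $O(n)$ intervals $J$ such that
$$|J|\le T/n,\qquad\int_J|Y^{(q)}|^2\le\|Y^{(q)}\|^2/n .$$
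Let $Q$ be the Taylor polynomial of $Y$ of degree $q-1$ at an end of $J$. Then
$$\sup_J|Y-Q|\le\int_J|(Y-Q)'|\lesssim n^{-q}\|p_l\|\lesssim1 .$$
On $J$ we have $y_l=-Q+b$, where $b=y_0+r_l-(Y-Q)$ is bounded by (6.2). Hence
$$|v_l'|=|y_l'|\operatorname{sech}y_l\lesssim|Q'|\operatorname{sech}Q+|b'| .$$
The integral of $|Q'|\operatorname{sech}Q$ is at most $q\pi$, since $Q$ has at most $q$ intervals of monotonicity. Summing over $J$, we get
$$\int_\Sigma|v_l'|\lesssim1+\|p_l\|^{1/q}+\int_\Sigma|r_l'| .$$

On $\Sigma$, $g_l=S^*S\delta_l$ has $H^1$ norm $O(\sqrt{e_l})$. Since $\Theta$ is smooth,
$$\int_\Sigma|\rho_l'|\lesssim e_l\Big(1+\|p_l\|^{1/q}+\int_\Sigma|r_l'|\Big).$$
The discrete Gronwall inequality and $\sum e_l<\infty$ give the result. □

**6.7. Theorem:** Suppose that (6.4) holds for problem (6.1), and that $\lambda\le\lambda^*$.

(i) In all cases,
$$e_i\lesssim i^{-1-1/(2q)}\log i,\qquad\|u_i-\hat u\|^2\lesssim i^{-1/(2q)}\log i .$$

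(ii) If no chattering point is saturated, these bounds hold without the logarithm.

(iii) If, in addition, some singular arc has an unsaturated end in $(0,T)$, then
$$e_i\asymp i^{-1-1/(2q)},\qquad\|u_i-\hat u\|^2\asymp i^{-1/(2q)} .$$

*Proof:* Put $\alpha=1/(2q)$ and $\tau=i^{-\alpha}$, with $i$ large. Let $N_i=\log i$ in case (i), and $N_i=1$ in case (ii). We first prove that

6.8. $$\mathcal E_i\lesssim\tau(N_i+V_i).$$

Any $w\in H^q$ with $w(T)=\dots=w^{(q-1)}(T)=0$ has the form $S^*p$, with $\|p\|\lesssim\|w^{(q)}\|$. Indeed, seek $p=(k_0\varphi,0)$ and differentiate $q$ times. This gives a Volterra equation of the second kind for $\varphi$. We shall construct a suitable $w=w_1+w_2$.

*(a) Approximation of the optimal control.* At each chattering point, set aside an interval on each side from which isolated zeros accumulate. In case (i), give it length $\tau$. In case (ii), use the fixed interval of (6.5)(iii). Let $F$ consist of the following points:

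- $0$, $T$, the boundary points of $Z$, and the ends of the intervals set aside;
- the zeros of $\sigma$ outside $Z$ and outside these intervals;
- the points where $|\hat u|=1$, on each singular arc on which $|\hat u|\not\equiv1$.

By Theorem (6.5), $F$ has $O(N_i)$ elements. Put
$$d(t)=\operatorname{dist}(t,F),\qquad\vartheta(t)=\sum_{t'\in F}\Big(\frac\tau{t-t'}\Big)^{2q}.$$
Let $w_1=0$ on $F$ and on the intervals set aside. Elsewhere, let
$$w_1=\tfrac12\log\Big(1+\frac{1+\hat u}{\vartheta}\Big)-\tfrac12\log\Big(1+\frac{1-\hat u}{\vartheta}\Big).$$
There $\tanh w_1=\hat u/(1+\vartheta)$, so (2.5) gives $K(\hat u,w_1)\le\log(1+\vartheta)$. Moreover, $\int\log(1+\vartheta)\lesssim N_i\tau$ by the subadditivity of $\log(1+x)$.

On each remaining interval between consecutive points of $F$, the control $\hat u$ is either constant or one of finitely many fixed analytic functions. Each of $1\pm\hat u$ either vanishes identically there or has zeros only at the ends. Hence $X=(1\pm\hat u)/\vartheta$ satisfies $|X^{(j)}|\lesssim d^{-j}X$ and $X\le2(d/\tau)^{2q}$. It follows that
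$$|w_1^{(j)}|\lesssim d^{-j}\min\{1,(d/\tau)^{2q}\},\qquad1\le j\le q .$$
Thus $w_1$ and its first $q$ derivatives tend to zero at the points of $F$. In particular $w_1\in H^q$, and $\|w_1^{(q)}\|^2\lesssim N_i\tau^{1-2q}$.

*(b) Cancellation of the accumulated error.* Let $b=y_0+r_i$ on $\Sigma\cap[0,T-2\tau]$, and $b=0$ elsewhere. It is bounded, and its total variation is $O(V_i)$ by Lemma (6.6). Let $-w_2$ be its convolution with a standard mollifier supported in $[-\tau,\tau]$. Then $w_2$ is bounded and vanishes near $T$, and
$$\int_\Sigma(y_0+r_i+w_2)^2\lesssim\tau V_i,\qquad\|w_2^{(q)}\|^2\le\|w_2^{(q)}\|_\infty\int|w_2^{(q)}|\lesssim\tau^{1-2q}V_i .$$

Let $\tilde y=y_0-i\lambda\sigma+r_i+w_1+w_2$. On $\Sigma$, Taylor's formula and $K(a,y)\ge\frac12(a-\tanh y)^2$ give
$$K(\hat u,\tilde y)\le2K(\hat u,w_1)+(y_0+r_i+w_2)^2 .$$
Almost everywhere off $\Sigma$, we have $\sigma\neq0$ and $\hat uw_1\ge0$. By (6.2), $\hat u\tilde y\ge\hat uw_1+\frac12i\lambda|\sigma|-C$, and so
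$$K(\hat u,\tilde y)\lesssim\min\{K(\hat u,w_1),\ e^{-i\lambda|\sigma|}\}.$$
The intervals set aside contribute $O(\tau)$, by their length in case (i) and by (6.5)(iii) in case (ii). Hence $\int K(\hat u,\tilde y)\lesssim\tau(N_i+V_i)$. Since $\tau^{1-2q}/i=\tau$, this proves (6.8).

*(c) Boundedness of $V_i$.* By (6.8) and Lemma (5.5)(ii),

6.9. $$\|p_n\|^2+nD_n+n^2e_n\lesssim n^{1-\alpha}(N_n+V_n).$$

Since $e_l=o(1/l)$, we also have $\|p_n\|=o(\sqrt n)$. Therefore
$$V_{n+1}-V_n=e_n(1+\|p_n\|^{2\alpha})=o(1/n)\,(\log n+V_n).$$
This implies $V_n=O(n^\eta)$ for every $\eta>0$. Using (6.9) again, now for both factors, we get
$$V_{n+1}-V_n\lesssim n^{-1-\alpha+\eta}\,n^{\alpha(1-\alpha+\eta)}=n^{-1-\alpha^2+(1+\alpha)\eta}.$$
This is summable for small $\eta$. Thus $V_n$ is bounded, and (6.9) proves (i) and (ii).

*(d) The lower bound.* Let $t_0$ be the unsaturated end and let $J=[t_0-\tau,t_0+\tau]$. On $J$ we have $|\sigma|\lesssim\tau^{2q}=1/i$, so $y_i=-S^*p_i+O(1)$. By (6.9), $\|p_i\|\lesssim\tau^{1/2-q}$. Taylor's formula shows that $y_i=Q+O(1)$ on $J$, for a polynomial $Q$ of degree less than $q$.

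On the singular half of $J$, $|\hat u|$ is bounded away from $1$, and $K(\hat u,y)\ge(1-|\hat u|)|y|-\log2$. Since $D_i\lesssim\tau$, the mean of $|Q|$ over this half is bounded. By the equivalence of norms on polynomials of fixed degree, $Q$ is bounded on all of $J$, and so is $y_i$.

On the other half, $|\hat u|=1$ almost everywhere. Hence $|\delta_i|\gtrsim1$ there, and $\|\delta_i\|^2\gtrsim\tau$. Lemma (5.5)(iii) completes the proof. □

**6.10. Example:** Fuller's problem is to minimize $\frac12\int_0^Tx^2dt$ subject to $\ddot x=u$ and $|u|\le1$. From a nonzero initial state, and for $T$ large enough, the optimal trajectory reaches the origin before time $T$, after infinitely many switchings, and stays there [16]. Here $q=2$ and $\bar a=0$. Consequently
$$e_i\asymp i^{-5/4},\qquad\|u_i-\hat u\|\asymp i^{-1/8}.\qquad\square$$

## Conclusion.

In the three cases for which we found exact rates, the error is governed by a thin layer around the times at which a bound becomes active or inactive. The cost exponents are $3$ at a transversal junction, $2$ at a simple switching, and $1+1/(2q)$ at an unsaturated singular junction. Unsaturated chattering does not change the last exponent.

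We have proved global convergence only without terminal constraints and for a small step. With terminal constraints, Theorem (4.2) is a local result. Theorems (6.5) and (6.7) are limited to one input, and we do not know whether the logarithm in (6.7)(i) is needed at saturated chattering points.

## Appendix A.

We prove Theorem (6.5), in the notation of Section 6. We have $\sigma=B^T\psi+d_0$, where $\dot\psi=-A^T\psi-P^T(Px-z)$. Solving the state and costate equations from any time $t_0$ gives
$$\sigma(t)=\sigma_0(t)+\int_{t_0}^tw(t-t')\hat u(t')\,dt',$$
where $\sigma_0$ is analytic and
$$w(t)=-\int_0^t\langle k(t'-t),k(t')\rangle\,dt'=\frac{(-1)^q\gamma\,t^{2q-1}}{(2q-1)!}+O(t^{2q}).$$
This proves the stated formula for $\sigma^{(2q)}$. By Taylor's formula, the zeros of $\sigma$ outside $Z$ are isolated.

Now let $t_0\in Z$. We translate $t_0$ to $0$ and work on a short interval $[0,t_*]$, with $t_*\le1$. The left side is treated by reflection, which preserves the leading term of $w$.

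The function $\sigma_0$ vanishes to order at least $2q$ at $0$. Solving a Volterra equation with analytic data, we can write $\sigma_0=-w*a$, where $a$ is analytic, $a(0)=\bar a(t_0)$, and $*$ denotes convolution over $[0,t]$. Thus

A.1. $$\sigma=w*(\hat u-a).$$

Differentiate $2q$ times, invert the resulting Volterra operator, and integrate by parts. This gives

A.2. $$\gamma(\hat u-a)=(-1)^q\sigma^{(2q)}+\sum_{j<2q}c_j\sigma^{(j)}+\tilde w*\sigma,$$

with constants $c_j$ and an analytic $\tilde w$. By analyticity, one of two cases holds for small $t_*$.

In the first case, $|a|\ge1$ on $[0,t_*]$. Then $\hat u-a$ does not change sign, and $w$ does not vanish on $(0,t_*]$. By (A.1), after reducing $t_*$, either $\sigma\equiv0$ or $\sigma$ has no zero in $(0,t_*]$.

In the second case, $1-|a(t)|\asymp t^\nu$ for some integer $\nu\ge0$. This case is covered by the next lemma.

**A.3. Lemma:** In the second case, suppose that $\sigma$ does not vanish identically on any interval $[0,t]$. Then, for all small $t>0$,
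$$J(t):=\sum_{j<2q}t^j|\sigma^{(j)}(t)|\gtrsim t^{2q+\nu},$$
and the number of zeros of $\sigma$ in $[t,2t]$ is bounded independently of $t$.

*Proof:* *(a) An energy inequality.* Let
$$E(t)=\int_0^t\Big(\tfrac12(\sigma^{(q)})^2+\gamma(1-|a|)|\sigma|\Big).$$
Multiply (A.2) by $\sigma$, use $(\hat u-a)\sigma\le-(1-|a|)|\sigma|$, and integrate by parts until no derivative of order above $q$ remains under an integral. Since $0\in Z$, Poincaré's inequality bounds the lower order integrals by $Ct\int_0^t(\sigma^{(q)})^2$. For small $t$ we obtain

A.4. $$E(t)\le\mathcal B(t):=\sum_{j+l\le2q-1}b_{jl}\,\sigma^{(j)}(t)\sigma^{(l)}(t)\lesssim t^{1-2q}J(t)^2,$$

where the $b_{jl}$ are constants.

*(b) A lower bound for the energy.* Let $I=[r,r+h]\subset[t/2,t]$. Average $E\le\mathcal B$ against a standard mollifier supported in $I$, and integrate by parts again. Since $E$ is nondecreasing,
$$E(r)\lesssim\sum_{j\le q,\ l<q}h^{j+l-2q}\,\|\sigma^{(j)}\|_{L_2(I)}\|\sigma^{(l)}\|_{L_2(I)} .$$
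For $l<q$ and any $\theta>0$, the usual interpolation inequality, scaled to $I$, reads
$$h^{l-q}\|\sigma^{(l)}\|_{L_2(I)}\le\theta\|\sigma^{(q)}\|_{L_2(I)}+C_\theta h^{-q-1/2}\int_I|\sigma| .$$
As $\int_I|\sigma|\lesssim t^{-\nu}E(r+h)$, it follows that, for any $\theta>0$,
$$E(r)\le\theta E(r+h)+C_\theta h^{-2q-1}t^{-2\nu}E(r+h)^2 .$$

Take $\theta=2^{-2q-2}$, $r_n=(1+2^{-n})t/2$ and $h_n=r_n-r_{n+1}$. The numbers $X_n=E(r_n)h_n^{-2q-1}t^{-2\nu}$ satisfy $X_{n+1}\le X_n(\frac12+CX_n)$. If $X_0\le1/(2C)$, they remain bounded, and so $E(t/2)=0$. This is excluded by hypothesis. Hence $E(t)\gtrsim t^{2q+1+2\nu}$, and (A.4) gives the bound on $J$.

*(c) Counting zeros.* By Poincaré's inequality and (A.4), $\int_0^t|\sigma|\lesssim tJ(t)$. Also, one of the two functions $\pm(\hat u-a)$ is bounded above by $Ct^\nu$ on $[0,2t]$. This is trivial if $\nu=0$, and otherwise follows from $|a(0)|=1$ and $|\hat u|\le1$. By (A.2), for one fixed choice of sign,

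A.5. $$\pm\sigma^{(2q)}\le Ct^\nu+C\sum_{j<2q}|\sigma^{(j)}|\qquad\text{a.e. on }[t,2t].$$

Suppose that a subinterval of length $\eta t$ contains $6q$ zeros. Split them into three consecutive groups of $2q$. By Rolle's theorem, $\sigma^{(2q-1)}$ has a zero $t_1$ in the convex hull of the first group, and a zero $t_2$ in that of the third. Because of the middle group, each $\sigma^{(j)}$, $j<2q$, vanishes somewhere in $[t_1,t_2]$.

Let $M$ be the maximum of $|\sigma^{(2q-1)}|$ on $[t_1,t_2]$. Then $|\sigma^{(j)}|\le(\eta t)^{2q-1-j}M$ there. Integrating (A.5) forward from $t_1$ and backward from $t_2$ gives $M\le C\eta t(t^\nu+M)$, so $M\lesssim\eta t^{1+\nu}$. Hence $J\lesssim\eta t^{2q+\nu}$ on $[t_1,t_2]$. For a sufficiently small fixed $\eta$, this contradicts (b). The number of zeros in $[t,2t]$ is therefore at most $6q\lceil1/\eta\rceil$. □

*Proof of Theorem (6.5):* We have shown that each point of $Z$ has, on each side, a punctured neighborhood which is either contained in $Z$ or disjoint from it. The boundary of $Z$ is therefore discrete and compact, hence finite. Where $\sigma\equiv0$ on $[0,t_*]$, (A.2) gives $\hat u=a$. This proves (i). Summing the count of Lemma (A.3) over dyadic intervals proves (ii).

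At an unsaturated chattering point, the second case holds with $\nu=0$. On $[1,2]$, the function $\tilde\sigma(x)=t^{-2q}\sigma(tx)$ has derivatives up to order $2q$ which are bounded uniformly in $t$. By Lemma (A.3), $\sum_{j<2q}|\tilde\sigma^{(j)}|\gtrsim1$. Thus $[1,2]$ splits into boundedly many intervals, on each of which some $|\tilde\sigma^{(j)}|$, $j<2q$, is bounded below.

We use the classical sublevel estimate (see [4]): if $|\varphi^{(j)}|\ge1$ on an interval, with $j\ge1$, then $\operatorname{meas}\{|\varphi|\le\varepsilon\}\le C_j\varepsilon^{1/j}$. It gives $\operatorname{meas}\{|\tilde\sigma|\le\varepsilon\}\lesssim\varepsilon^{1/(2q-1)}$, and hence
$$\int_t^{2t}\exp(-|\sigma|/\tau^{2q})\lesssim t\,(\tau/t)^{2q/(2q-1)}=\tau\,(\tau/t)^{1/(2q-1)} .$$
Summing over $t=\tau,2\tau,4\tau,\dots$, and adding the interval $[0,\tau]$, proves (iii). □
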